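# A Ring Is as Fast as a Complete Graph: Optimal High-Probability Guarantees for Decentralized Learning with Similar Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for decentralized non-convex stochastic optimization, whether in expectation or in high probability (HP), multiply the deterministic complexity by a factor that grows as the network becomes sparser. We remove this factor on every connected network, provided the losses are smooth and the users' data are similar. Consider $n$ users with a common noise law, on a graph of diameter $D$, each drawing one sample per round. Our method brings the average gradient norm below $\epsilon$, with probability $1-\delta$, in

$$
O\Big(\frac{L\Delta\sigma}{n\epsilon^3}+\frac{(L+\tau D)\Delta}{\epsilon^2}+\Big(D+\frac{\sigma^2}{n\epsilon^2}\Big)\log\frac2\delta\Big)
$$

rounds. Here $L$ is the smoothness, $\Delta$ the initial gap, $\sigma$ the noise level and $\tau$ the Hessian dissimilarity. For $\tau=0$, every network therefore matches the complete graph, up to a universal constant and an *additive* $D$. We prove a matching lower bound for all randomized algorithms, already for bounded noise and individually smooth losses. Both bounds extend to any number of local steps, which also closes the gap between the known bounds for client-server learning in this model. The method assigns slow changes of the gradient to distant users and fast changes to nearby ones. A square-function inequality adds up the errors of all time scales without a logarithmic loss.

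## 1. Introduction

In decentralized learning, $n$ users minimize the average of their costs while communicating only with their neighbours. The hope is a *linear speed-up*: the network should learn as fast as one machine that sees all the samples. Existing theory delivers this only after a *transient time*, which grows polynomially in the diameter $D$ or in the inverse spectral gap $(1-\lambda)^{-1}$. Since a large model is usually trained once, the speed-up should also hold for an individual run, that is, in high probability (HP).

Armacki and Sayed (2025) proved a linear speed-up in HP for decentralized SGD (DSGD). Their non-convex transient time is $O(n^3/(1-\lambda)^4)$, which is $O(n^{11})$ on a ring, even when all users have the same distribution. This leaves open how much a sparse network really has to cost, for the best algorithm and for a single run. We answer this question for smooth losses.

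### 1.1. Literature Review

**Centralized Complexity.** When the sample losses are smooth, recursive variance reduction finds an $\epsilon$-stationary point with $O(L\Delta\sigma\epsilon^{-3}+\sigma^2\epsilon^{-2}+L\Delta\epsilon^{-2})$ samples (Nguyen et al., 2017; Fang et al., 2018; see also Cutkosky and Orabona, 2019). Arjevani et al. (2023), building on Carmon et al. (2020), showed that this is optimal under second-moment assumptions.

**Decentralized Convergence in Expectation.** Koloskova et al. (2020) give a general analysis of DSGD. For arbitrary heterogeneity, Lu and De Sa (2021) and Yuan et al. (2022) show that a term $L\Delta\epsilon^{-2}(1-\lambda)^{-1/2}$ is unavoidable in the worst case, and attain it up to logarithms. A network factor also multiplies $L\Delta\epsilon^{-2}$ in the bounds for variance-reduced methods (Xin et al., 2021; Luo and Ye, 2022; Chen et al., 2026) and for heavy-tailed noise (Wang et al., 2026). If only the expected loss is smooth, such a factor is necessary even for identical data (Tyurin and Richtárik, 2024). Vogels et al. (2022) argue that the growth of neighbourhoods explains performance better than the spectral gap does.

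**Decentralized HP Convergence.** After the analysis of DSGD cited above, Armacki et al. (2026a) treated gradient tracking, with transient time $O(n^3/(1-\lambda^2)^8)$. Armacki et al. (2026b) treated clipped DSGD under heavy-tailed noise.

**Intermittent Communication.** Suppose users take $K$ samples between exchanges with a server. Woodworth et al. (2021) settled the convex case with identical data, up to logarithms. For smooth non-convex losses with Hessian dissimilarity $\tau$, Murata and Suzuki (2021) and Patel et al. (2022) obtain round complexities with the term $(\tau+L/\sqrt K)\Delta\epsilon^{-2}$. The lower bound of Patel et al., for zero-respecting algorithms, has $L/K$ in place of $L/\sqrt K$. These works are the closest to ours. Simulating their server at the root of a spanning tree gives $(\tau D+L\sqrt{D/K})\Delta\epsilon^{-2}$, the best dependence on the network that we know how to derive from earlier results.

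### 1.2. Contributions

1. We give a method whose corresponding term is at most $(\tau D+L/\sqrt K)\Delta\epsilon^{-2}$ on every connected graph, and which has the optimal linear speed-up (Theorem 3.5). If the users' noise laws differ, $L/\sqrt K$ is multiplied by at most $O(\sqrt{\log 2D})$.
2. Under light-tailed noise the guarantee holds in HP. It is dimension-free, and $\log(1/\delta)$ multiplies no term that contains $\Delta$.
3. We prove lower bounds for all randomized algorithms (Theorem 3.6). Under a common noise law, they determine the round complexity up to universal constants for every $K$. This holds on every graph when $\tau=0$, and for every $\tau$ on rings, grids, tori and complete graphs.
4. For strongly convex and Polyak–Łojasiewicz (PŁ) costs with similar data, we obtain a last-iterate HP bound in which the condition number and the diameter add rather than multiply (Theorem 3.8).

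**Novelty.** A user at distance $r$ can only report on iterates that are at least $r$ rounds old. We split the gradient along the trajectory into dyadic time scales, and let users at distance about $r$ estimate scale $r$. Telescoping estimators of this type come from multilevel Monte Carlo (Giles, 2008) and nested variance reduction (Zhou et al., 2018). Relaying sums along a tree appears in Vogels et al. (2021). What is new is the matching of time scales to distances, and the use of second differences to make the errors summable over scales. The lower bound adapts the chains of Carmon et al. (2020) and Arjevani et al. (2023), so that neither a lucky sample nor a lucky user can advance along the chain.

**Paper Organization.** Section 2 describes the model and the method. Section 3 states the results, Section 4 outlines the proofs and discusses their scope, and Section 5 concludes. Complete proofs are in the Appendix.

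**Notation.** Norms on $\mathbb R^d$ are Euclidean. The symbols $c$, $C$, $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ involve universal constants only, and $c,C$ may change between occurrences. A function is $L$-smooth if its gradient is $L$-Lipschitz.

## 2. Problem Setup and Multiscale SGD

The $n\ge2$ users are the vertices of a graph. Starting from a common $x_0\in\mathbb R^d$, they seek a stationary point of

$$
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}\,\ell(x;\xi).
$$

In each *round*, user $i$ draws $K\ge1$ fresh independent samples from $\mathcal D_i$, one after another. For each sample $\xi$, it chooses up to three points and then receives $\nabla\ell(\cdot;\xi)$ at those points. These gradients are unbiased. At the end of the round, neighbours exchange messages. One designated user produces the output, which can be broadcast in $D$ further rounds.

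**Levels.** Fix a root $o$ and a breadth-first tree of depth $D_o\le D$. Let $J=\lceil\log_2D_o\rceil$. For $0\le j<J$, let $V_j$ consist of the users whose depth lies in $(2^{j-1},2^j]$. Let $V_J$ consist of all users. Put

$$
n_j=|V_j|,\qquad a_j=3K2^j,\qquad b_j=n_jK2^j .
$$

The sets $V_0,\dots,V_{J-1}$ are disjoint. Every depth up to $D_o$ is occupied, so

$$
n_j\ge 2^{j-1}\qquad(j<J).\tag{1}
$$

**Predictors.** Let $G$ be a sequence indexed by $\mathbb Z$, and let $k=\lfloor t/a_j\rfloor$. Define the linear extrapolation

$$
P_jG(t)=(1+\theta)\,G((k-1)a_j)-\theta\, G((k-2)a_j),\qquad \theta=t/a_j-k+1\in[1,2),
$$

and the second difference

$$
Q_jG(u)=G(ua_j)-2G((u-1)a_j)+G((u-2)a_j).
$$

Appendix B shows that there are coefficients $|c_{j,u}(t)|\le30$, independent of $G$, such that

$$
(P_j-P_{j+1})G(t)=\sum_{u=k-3}^{k-1}c_{j,u}(t)\,Q_jG(u).\tag{2}
$$

For $G(t)=\nabla f(x_t)$, the method estimates each term of

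$$
G=(I-P_0)G+\sum_{j<J}(P_j-P_{j+1})G+P_JG.\tag{3}
$$

**Trackers.** For sequences $g,h$ and an integer $w\ge1$, set

$$
\mathcal T_w(g,h)_k=\sum_{r=0}^{w-1}\Big(\frac1w\,g_{k-r}+\frac{w-1-r}{w}\,h_{k-r}\Big).
$$

If $h_k=g_k-g_{k-1}$ for all $k$, telescoping gives $\mathcal T_w(g,h)=g$.

**Algorithm 1: Multiscale SGD.** The inputs are a step length $s$, a batch size $B$ and a horizon $T$. Put $w=\lceil B/b_J\rceil$ and $T_0=(w+2)a_J$. The root performs steps $t=-T_0,\dots,T-1$, at a rate of $K$ steps per round. We set $x_t=x_0$ for all $t\le0$.

1. *Local sample.* At step $t$ the root draws $\xi$ and forms $g_t=\nabla\ell(x_t;\xi)$ and $h_t=g_t-\nabla\ell(x_{t-1};\xi)$. If $K\ge B$, it sets $G^{\rm loc}=\mathcal T_B(g,h)$. Otherwise it sets $G^{\rm loc}(t)=\sum_{0<u\le t}h_u$.
2. *Tasks.* At step $ka_j$, for $j\le J$, the root issues task $(j,k)$. The point $x_{ka_j}$ travels down the tree for $2^j$ rounds. In the next $2^j$ rounds each user in $V_j$ draws $K2^j$ samples. In $2^j$ more rounds the results are summed up the tree.
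   - For $j<J$, the result $\widehat Q_{j,k}$ is the average over these $b_j$ samples of
     $$\nabla\ell(x_{ka_j};\xi)-2\nabla\ell(x_{(k-1)a_j};\xi)+\nabla\ell(x_{(k-2)a_j};\xi).$$
   - For $j=J$, the results $\bar g_k$ and $\bar h_k$ are the averages of $\nabla\ell(x_{ka_J};\xi)$ and of $\nabla\ell(x_{ka_J};\xi)-\nabla\ell(x_{(k-1)a_J};\xi)$. The root sets $G^{\rm net}(ka_J)=\mathcal T_w(\bar g,\bar h)_k$.
3. *Update.* For $t\ge0$, with the convention $0/0=0$, the root computes

$$
v_t=(I-P_0)G^{\rm loc}(t)+\sum_{j<J}\sum_uc_{j,u}(t)\,\widehat Q_{j,u}+P_JG^{\rm net}(t),\qquad x_{t+1}=x_t-s\frac{v_t}{\|v_t\|}.
$$

Task $(j,k)$ returns by step $(k+1)a_j$, and $v_t$ uses only tasks with $k\le\lfloor t/a_j\rfloor-1$. Hence the root never waits. Each user has at most two duties and draws at most $2K$ samples per round. Running at half speed therefore fits the model, and takes $2\lceil(T_0+T)/K\rceil$ rounds. On average, each edge carries $O(1)$ vectors per round.

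## 3. Main Results

Subsection 3.1 collects the assumptions and tools. The following subsections treat non-convex costs, lower bounds and PŁ costs.

### 3.1. Preliminaries

Write $z_i(x;\xi)=\nabla\ell(x;\xi)-\nabla f_i(x)$, where $\xi\sim\mathcal D_i$. The conditions below hold for all $i$, $x$ and $y$, with $L,\Delta,\sigma>0$.

**(A1)** The graph is undirected, connected and known to the users. Its diameter is $D$.

**(A2)** $f(x_0)-f^\star\le\Delta$, where $f^\star=\inf f$.

**(A3)** $\mathbb E\|z_i(x;\xi)\|^2\le\sigma^2$ and $\mathbb E\|\nabla\ell(x;\xi)-\nabla\ell(y;\xi)\|^2\le L^2\|x-y\|^2$.

**(A4)** $f_i-f$ is $\tau$-smooth, where $0\le\tau\le 2L$.

**(A5)** $\mathbb E\exp(\|z_i(x;\xi)\|^2/\sigma^2)\le e$, and every $\ell(\cdot;\xi)$ is $L$-smooth.

**(A6)** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$, for some $\mu>0$.

Assumption (A4) places no bound on $\nabla f_i-\nabla f$. It holds with $\tau=0$ for identical distributions, and follows from (A3) with $\tau=2L$. Assumption (A5) implies (A3), and is needed only for the HP results. It adds smoothness of the losses to the light-tail condition of Armacki and Sayed (2025), and both problems in their experiments satisfy it.

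We say that the noise is *common* if the random function $z_i(\cdot;\xi)$ has the same law for all $i$. Identical distributions are an example. Set

$$
\Lambda=1\ \text{ for common noise},\qquad \Lambda=1+\sum_{j<J}2^j/n_j\ \text{ otherwise}.
$$

By (1), $\Lambda=O(\log 2D)$ on every graph. On square grids and tori, $\Lambda=O(1)$ in both cases.

Let $e_t=v_t-\nabla f(x_t)$. The first lemma is the usual descent inequality for normalized steps.

**Lemma 3.1.** *Under (A3), for $0\le t<T$,*
$$
f(x_{t+1})\le f(x_t)-s\|\nabla f(x_t)\|+2s\|e_t\|+Ls^2/2 .
$$

The second lemma says that a curve of bounded speed cannot bend strongly at many scales at once. It is a discrete form of a classical square-function estimate (see Dorronsoro, 1985).

**Lemma 3.2.** *Let $Z$ map $\mathbb Z$ into a Hilbert space, with finitely many non-zero increments. Then*
$$
\sum_{j\ge0}\frac1{a_j}\sum_{k\in\mathbb Z}\|Q_jZ(k)\|^2\le47\sum_{t\in\mathbb Z}\|Z(t+1)-Z(t)\|^2 .
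$$

The third lemma separates the confidence level from the total variance.

**Lemma 3.3.** *Let $(\zeta_r)$ be finitely many martingale differences in $\mathbb R^d$, for a filtration $(\mathcal F_r)$. Let $(w_{tr})$ be a finite deterministic array, and put $N_r=|\{t:w_{tr}\ne0\}|$. Suppose that, for deterministic $\rho_r>0$, $A$ and $U$, almost surely*

$$
\nu_r:=\rho_r^2\log\mathbb E\big[e^{\|\zeta_r\|^2/\rho_r^2}\,\big|\,\mathcal F_{r-1}\big]\le\rho_r^2,\qquad
\sum_{t,r}w_{tr}^2\nu_r\le A,\qquad \max_t\sum_rw_{tr}^2\rho_r^2N_r\le U .
$$

*Then, with probability at least $1-\delta$,*
$$
\sum_t\Big\|\sum_rw_{tr}\zeta_r\Big\|^2\le2A+8U\log(1/\delta).
$$

### 3.2. Non-Convex Costs

For an error level $\eta>0$, put

$$
B=\lceil\sigma^2/\eta^2\rceil,\qquad H=\min\{K,B\},\qquad \bar L=L\sqrt{\Lambda H}+L\sqrt B/n+\tau KD.\tag{4}
$$

**Lemma 3.4.** *Let (A1), (A3) and (A4) hold, and let $s\le\eta/\bar L$. Then $\mathbb E\sum_{t=0}^{T-1}\|e_t\|^2\le C\eta^2T$. If (A5) also holds, then with probability at least $1-\delta$,*
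$$
\sum_{t=0}^{T-1}\|e_t\|^2\le C\eta^2\big(T+T_0\log(5/\delta)\big).
$$

Given $\epsilon>0$ and $\delta\in(0,1)$, we use (4) with

$$
\eta=c_0\epsilon,\qquad T=\Big\lceil\frac{2\bar L\Delta}{\epsilon\eta}+T_0\log\frac5\delta\Big\rceil,\qquad s=\frac{2\Delta}{\epsilon T},\tag{5}
$$

where $c_0$ is a small universal constant.

**Theorem 3.5.** *Let (A1)–(A4) hold. With the parameters (5), Algorithm 1 runs for*

$$
O\bigg(\frac{L\Delta\sigma}{nK\epsilon^3}+\frac{\sqrt\Lambda\,L\Delta}{K\epsilon^2}\min\Big\{\sqrt K,\,1+\frac\sigma\epsilon\Big\}+\frac{\tau D\Delta}{\epsilon^2}+\Big(D+\frac{\sigma^2}{nK\epsilon^2}\Big)\log\frac2\delta\bigg)\tag{6}
$$

*rounds, and $X=\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|$ satisfies $\mathbb EX\le\epsilon$. If (A5) also holds, then $\mathbb P(X>\epsilon)\le\delta$.*

For the guarantee in expectation, one takes $\delta=1/2$ and outputs a uniformly chosen iterate.

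*Linear speed-up.* Take $K=1$ and common noise, and treat $L,\Delta,\sigma$ as constants. Given $R\ge CD\log(2/\delta)$ rounds, with probability at least $1-\delta$,

$$
X^2=O\Big(\frac1{(nR)^{2/3}}+\frac{1+\tau D}{R}+\frac{\log(2/\delta)}{nR}\Big).
$$

The leading term depends on neither the network nor the confidence level.

*Network effect and transient time.* For fixed $\delta$, the transient time is $O(n^2(1+\tau D)^3)$. When $\tau\le L/D$, this is the transient time of the complete graph. The table compares the guarantees on a ring with identical data, omitting logarithms in the earlier bounds. The first two rows do not need smooth losses.

| Approach | Leading term of the squared error | Transient time |
|---|---|---|
| DSGD in HP (Armacki and Sayed, 2025) | $(nR)^{-1/2}$ | $n^{11}$ |
| Accelerated gossip (Lu and De Sa, 2021) | $(nR)^{-1/2}$ | $n^3$ |
| Variance reduction with averaging at each step | $(nR)^{-2/3}$ | $n^5$ |
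| Patel et al. (2022), simulated on a tree | $(nR)^{-2/3}$ | $n^{7/2}$ |
| Theorem 3.5, in HP | $(nR)^{-2/3}$ | $n^2$ (optimal) |

In this setting, our bound is $O((nR)^{-1/2})$ already after $O(n)$ rounds.

### 3.3. Lower Bounds

We now allow any randomized algorithm, with unlimited computation and message sizes, and with any finite number of simultaneous points per sample. Let $D_\star$ be the largest distance between two disjoint sets of at least $n/4$ users each.

**Theorem 3.6.** *Fix a graph satisfying (A1), and let $\epsilon^2\le L\Delta/32$. Suppose that an $R$-round algorithm outputs $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$, in every dimension and on every problem with common noise that satisfies (A2)–(A5). Then*

$$
R=\Omega\bigg(\frac{L\Delta\sigma}{nK\epsilon^3}+\frac{L\Delta}{K\epsilon^2}\min\Big\{\sqrt K,\,1+\frac\sigma\epsilon\Big\}+\frac{\tau D_\star\Delta}{\epsilon^2}+D+\frac{\sigma^2}{nK\epsilon^2}\bigg).\tag{7}
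$$

*Suppose instead that the algorithm outputs a list of points whose average gradient norm is at most $\epsilon$ with probability at least $1-\delta\ge7/8$. Then (7) holds with its last term multiplied by $\log(1/\delta)$.*

Let $R^\star$ be the least number of rounds that guarantees $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ under (A1)–(A4) and common noise. The two theorems give the following.

**Corollary 3.7.** *Let $\epsilon^2\le L\Delta/32$. If $\tau=0$, then on every connected graph $R^\star$ has the order of (7), and so*
$$
R^\star(\text{graph})=\Theta\big(R^\star(\text{complete graph})+D\big).
$$
*If $D_\star=\Omega(D)$, as on paths, rings, grids, tori and complete graphs, then $R^\star$ has the order of (7) for every $\tau$.*

*Comparison with Patel et al. (2022).* On the complete graph, the term $L\Delta/(\sqrt K\epsilon^2)$ in their upper bound is necessary whenever $K\le\sigma^2/\epsilon^2$. For larger $K$, the correct term is $L\Delta(1+\sigma/\epsilon)/(K\epsilon^2)$.

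*On light tails.* The first two terms of (7) are proved with identical distributions, bounded noise and individually smooth losses. Thus (A5) does not lower the complexity. In the setting of Corollary 3.7, the HP bound (6) is optimal except possibly for the factor $\log(2/\delta)$ on $D$. It is fully optimal when $D\le\sigma^2/(nK\epsilon^2)$ and $\delta\le1/8$.

### 3.4. Strongly Convex and PŁ Costs

**Theorem 3.8.** *Let (A1)–(A6) hold. Put $\kappa=L/\mu$ and $S=\lceil\log_2(\Delta/\varepsilon)\rceil$, where $0<\varepsilon<\Delta$. Run $S$ stages of Algorithm 1, each starting at the last iterate of the previous one, with the parameters given in Appendix E. With probability at least $1-\delta$, the final iterate satisfies $f(x)-f^\star\le\varepsilon$. The number of rounds is*

$$
O\bigg(\frac{\sigma^2\log(2/\delta)}{nK\mu\varepsilon}+\frac{\kappa\sigma}{nK\sqrt{\mu\varepsilon}}+\Big(\kappa\sqrt{\frac\Lambda K}+\frac{\tau D}\mu+D\log\frac{2S}\delta\Big)S\bigg).
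$$

The leading term has no factor $\kappa$, and no local cost needs to be convex. We do not claim that the other terms are optimal.

## 4. Proof Outlines and Discussion

*Proof sketch of Theorem 3.5.* Take $K=1$. In $a$ rounds, the root can use about $a$ users for about $a$ rounds each, on any connected graph. This gives $a^2$ samples. Over the same time the iterate moves by at most $as$, so a gradient difference has variance at most $L^2a^2s^2$. The two factors $a^2$ cancel, and each scale contributes $O(L^2s^2)$.

Adding these bounds would lose a factor $\log D$. To avoid this, we view the noise along the trajectory as a Lipschitz curve in a Hilbert space. Level $j$ sees only the second differences of this curve at scale $a_j$. By Lemma 3.2, all levels together contribute $O(L^2s^2)$ per step on average.

*Proof sketch of Theorem 3.6.* The cost hides a chain of random directions. Each becomes visible only after the previous one has been found. A sample reveals a fraction of order $1/M$ of the coordinates of the next direction, so about $M$ samples must be combined at one user before the chain advances. The hiding multiplies the smoothness of the loss by $\sqrt M$. This leaves a chain of length of order $L\Delta/(\epsilon^2\sqrt M)$.

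*On the scope of the results.* The gain requires similar data. When $\tau$ is of order $L$ and $D_\star=\Omega(D)$, (7) shows that $D$ must multiply $L\Delta/\epsilon^2$. Algorithm 1 uses a root and a tree, and we make no claim about methods restricted to a fixed gossip matrix. Our criterion is the average gradient norm, whereas Armacki and Sayed bound the average squared norm.

## 5. Conclusion

With smooth losses, a common noise law and a common curvature, a sparse network costs only an additive diameter, both in expectation and at a fixed confidence level. When the curvatures differ, the delay multiplies only their difference. Three gaps between our bounds remain: the factor $\sqrt\Lambda$ when noise laws differ, the difference between $D$ and $D_\star$ on some graphs, and the term $D\log(2/\delta)$.

---

## A. Introduction

Appendix B proves the technical results. Appendix C proves Lemma 3.4 and Theorem 3.5. Appendices D and E prove Theorems 3.6 and 3.8.

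## B. Technical Results

**Proof of (2).** Write $G_r=G(ra_j)$. The predictor $P_j$ uses $G_{k-2}$ and $G_{k-1}$. The predictor $P_{j+1}$ uses $G_{k-4},G_{k-2}$ if $k$ is even, and $G_{k-5},G_{k-3}$ if $k$ is odd. Their difference is therefore a combination of $G_{k-5},\dots,G_{k-1}$, whose coefficients have absolute sum at most 10. It vanishes on affine sequences. Now substitute

$$
G_r=G_{k-5}+(r-k+5)(G_{k-4}-G_{k-5})+\sum_{u=k-3}^r(r-u+1)\,Q_jG(u).
$$

The affine part cancels, and $r-u+1\le3$. ∎

**Proof of Lemma 3.1.** By (A3) and Jensen's inequality, $f$ is $L$-smooth. Moreover,

$$
\langle\nabla f(x_t),v_t/\|v_t\|\rangle\ge\|v_t\|-\|e_t\|\ge\|\nabla f(x_t)\|-2\|e_t\|,
$$

and this also holds when $v_t=0$. Insert it into the quadratic upper bound for $f$. ∎

**Proof of Lemma 3.2.** In this proof, norms of sequences are $\ell_2$ norms. Let $y(t)=Z(t+1)-Z(t)$. Obtain $y_j$ by averaging $y$ over each block $[ka_j,(k+1)a_j)$. The blocks are nested, so the sequences $d_j=y_j-y_{j+1}$ are orthogonal and $\sum_j\|d_j\|^2\le\|y\|^2$.

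Let $\partial$ denote the first difference, and put $E_j=\sqrt{a_j}\,\|\partial y_j\|$. The jumps of $y_j$ are the vectors $Q_jZ(k)/a_j$. Hence the left side of the lemma equals $\sum_jE_j^2$.

If a sequence $y'$ is constant on the blocks of level $j$, then $\sqrt{a_j}\|\partial y'\|\le2\|y'\|$. Therefore $E_j\le2\|y\|$. From $y_j=d_j+y_{j+1}$ and $a_{j+1}=2a_j$ we also get

$$
E_j\le2\|d_j\|+2^{-1/2}E_{j+1}.
$$

Iterating gives $E_j\le2\sum_{i\ge0}2^{-i/2}\|d_{j+i}\|$. By Minkowski's inequality,

$$
\sum_jE_j^2\le4(1-2^{-1/2})^{-2}\|y\|^2\le47\|y\|^2.\qquad∎
$$

**Proof of Lemma 3.3.** We use the conditioning method of Marton (1986), and the following known fact (Li and Orabona, 2020, Lemma 1; Armacki and Sayed, 2025, Lemma 3.2). If $\mathbb E\zeta=0$ and $\mathbb Ee^{\|\zeta\|^2/\rho^2}\le e$, then $\mathbb Ee^{\langle u,\zeta\rangle}\le e^{3\rho^2\|u\|^2/4}$ for every $u$.

Suppose that the failure event $E$ has probability greater than $\delta$. Let $\widetilde{\mathbb E}$ denote expectation given $E$, and put

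$$
M_r=\frac{\mathbb P(E\mid\mathcal F_r)}{\mathbb P(E)},\qquad \kappa_r=\widetilde{\mathbb E}\Big[\log\frac{M_r}{M_{r-1}}\,\Big|\,\mathcal F_{r-1}\Big]\ge0 .
$$

Then $\sum_r\widetilde{\mathbb E}\kappa_r\le\log(1/\delta)$. For $\mathcal F_r$-measurable $Y$, Jensen's inequality gives

$$
\widetilde{\mathbb E}[Y\mid\mathcal F_{r-1}]\le\kappa_r+\log\mathbb E[e^Y\mid\mathcal F_{r-1}].
$$

Let $m_r=\widetilde{\mathbb E}[\zeta_r\mid\mathcal F_{r-1}]$. The choices $Y=\|\zeta_r\|^2/\rho_r^2$ and $Y=2\langle m_r,\zeta_r\rangle/(3\rho_r^2)$ yield

$$
\widetilde{\mathbb E}[\|\zeta_r\|^2\mid\mathcal F_{r-1}]\le\nu_r+\rho_r^2\kappa_r,\qquad \|m_r\|^2\le3\rho_r^2\kappa_r .
$$

Under $\widetilde{\mathbb E}$, the vectors $\zeta_r-m_r$ are martingale differences. The condition on $U$ implies $\rho_r^2\sum_tw_{tr}^2\le U$ for each $r$. Thus

$$
\widetilde{\mathbb E}\sum_t\Big\|\sum_rw_{tr}(\zeta_r-m_r)\Big\|^2\le A+U\log(1/\delta).
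$$

By the Cauchy–Schwarz inequality,

$$
\sum_t\Big\|\sum_rw_{tr}m_r\Big\|^2\le U\sum_t\sum_{r:\,w_{tr}\ne0}\frac{\|m_r\|^2}{\rho_r^2N_r}\le3U\sum_r\kappa_r .
$$

Together these give $\widetilde{\mathbb E}\sum_t\|\sum_rw_{tr}\zeta_r\|^2\le2A+8U\log(1/\delta)$. This contradicts the definition of $E$. ∎

## C. Proofs for Non-Convex Costs

**Proof of Lemma 3.4.** Extend the trajectory by $x_t=x_T$ for $t>T$. Write each sampled gradient as $\nabla f_i+z_i$. Since $v_t$ is linear in the sampled gradients, $e_t$ splits into a bias and a noise term.

*Bias.* Let $G(t)=\nabla f(x_t)$, and define

$$
Y_o(t)=\nabla f_o(x_t)-G(t),\qquad Y_j(t)=\frac1{n_j}\sum_{i\in V_j}\nabla f_i(x_t)-G(t).
$$

The trackers are exact on noiseless data, $I-P_0$ annihilates constants, and $Y_J=0$. By (2) and (3), the bias equals

$$
(I-P_0)Y_o+\sum_{j<J}(P_j-P_{j+1})Y_j.
$$

By (A4), each of these sequences $Y$ has increments of norm at most $\tau s$. Hence $\|(I-P_j)Y(t)\|\le4a_j\tau s$. The bias therefore has norm at most

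$$
16a_J\tau s\le96KD\tau s\le96\eta .
$$

*Noise.* Order the root's local samples by their step, and the other samples by the step at which their task was issued. The query points of each sample are then determined by earlier samples.

The noise term is a sum of five parts, one for each row of the table below. Each part has the form $\sum_rw_{tr}\zeta_r$, with deterministic weights. Here $\zeta_r$ is a value, a first difference or a second difference of $z_i(\cdot;\xi_r)$. Within each part, the $\zeta_r$ are martingale differences. We bound the parts separately and add them by the triangle inequality.

The scale $\rho$ in the table satisfies $\mathbb E[\|\zeta_r\|^2\mid\mathcal F_{r-1}]\le\rho^2$ under (A3). Under (A5) it satisfies $\nu_r\le\rho^2$. Indeed, the scales that contain $L$ are then almost sure bounds, and the scale $4\sigma$ follows from the convexity of $\exp(\|\cdot\|^2)$.

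| Part | Samples in $v_t$ | Weight | $\rho$ | $N_r$ | Order of $\sum_rw_{tr}^2\rho_r^2$ |
|---|---|---|---|---|---|
| $h$ | $O(H)$ | $O(1)$ | $2Ls$ | $O(K)$ | $HL^2s^2$ |
| $g$ (only if $K\ge B$) | $O(B)$ | $O(1/B)$ | $\sigma$ | $O(K)$ | $\sigma^2/B$ |
| $\bar h$ | $\le2(w-1)b_J$ | $O(1/b_J)$ | $2Lsa_J$ | $\le T_0$ | $BL^2s^2/n^2$ |
| $\bar g$ | $\le2wb_J$ | $O(1/(wb_J))$ | $\sigma$ | $\le T_0$ | $\sigma^2/B$ |
| $\widehat Q$, per level $j$ | $\le3b_j$ | $O(1/b_j)$ | $4Lsa_j$ if $K<B$, otherwise $4\sigma$ | $\le3a_j$ | $KL^2s^22^j/n_j$ if $K<B$, otherwise $4^{-j}\sigma^2/K$ |

In the first row, for $K<B$, only the last $3a_0$ increments survive in $(I-P_0)G^{\rm loc}(t)$. The third row uses $w-1\le B/b_J$ and $a_J/b_J=3/n$. The last row uses (1).

By (4), (1) and $s\le\eta/\bar L$, every entry of the last column is $O(\eta^2)$. In the last row, the sum over $j$ is also $O(\eta^2)$, except when $K<B$ and the noise is common. Apart from that case, each part therefore satisfies

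$$
\sum_{t,r}w_{tr}^2\rho_r^2\le C\eta^2T.\tag{8}
$$

In the remaining case, let $Z(t)=z_i(x_t;\cdot)$, viewed as an element of the Hilbert space $L^2(\mathcal D_i;\mathbb R^d)$. Norms of linear combinations of the $Z(t)$ do not depend on $i$, and $\|Z(t+1)-Z(t)\|\le Ls$. A sample of task $(j,k)$ has conditional second moment $\|Q_jZ(k)\|^2$. Also, (1) gives $a_j/b_j\le18K/a_j$. Applying Lemma 3.2 to each realized trajectory, we obtain

$$
\sum_{t,r}w_{tr}^2\,\mathbb E[\|\zeta_r\|^2\mid\mathcal F_{r-1}]
\le C\sum_{j<J}\frac{a_j}{b_j}\sum_k\|Q_jZ(k)\|^2\le CKL^2s^2T\le C\eta^2T.\tag{9}
$$

Martingale differences are orthogonal, so (8) and (9) prove the bound in expectation.

Under (A5), apply Lemma 3.3 to each part, with failure probability $\delta/5$. Where (8) holds, we can take $A=C\eta^2T$. In the remaining case $\|\zeta_r\|\le\rho_r$. The inequality $e^u\le1+2u$ on $[0,1]$ then gives $\nu_r\le2\mathbb E[\|\zeta_r\|^2\mid\mathcal F_{r-1}]$, so (9) provides the same $A$. Finally, $K\le T_0$ and $\sum_{j<J}a_j\le T_0$, so the table allows $U=C\eta^2T_0$. ∎

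**Proof of Theorem 3.5.** The choice (5) ensures that $s\le\eta/\bar L\le\eta/L$ and $T\ge T_0\log(5/\delta)$. Put

$$
\Gamma=\frac1T\sum_{t=0}^{T-1}\big(2\|e_t\|+Ls/2\big).
$$

For $c_0$ small enough, Lemma 3.4 and the Cauchy–Schwarz inequality give

$$
\mathbb E\Gamma\le\epsilon/8,\qquad\text{and, under (A5),}\qquad \mathbb P(\Gamma>\epsilon/8)\le\delta.\tag{10}
$$

Summing Lemma 3.1 gives $X\le\Delta/(sT)+\Gamma=\epsilon/2+\Gamma$. This proves both guarantees.

Since $T_0=O(KD+B/n)$, the number of rounds is

$$
O\Big(\frac{\bar L\Delta}{K\epsilon^2}+\Big(D+\frac B{nK}\Big)\log\frac2\delta\Big).
$$

Substituting (4) gives (6). ∎

## D. Proofs of the Lower Bounds

We may take $x_0=0$. It suffices to bound $R$ below by a constant times each term of (7). If the algorithm outputs a list, let $\hat x$ be a uniformly chosen element. By Markov's inequality, either hypothesis of Theorem 3.6 implies that, on every admissible problem,

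$$
\mathbb P\big(\|\nabla f(\hat x)\|<2\epsilon\big)\ge2/5.\tag{11}
$$

### D.1. The Diameter and the Statistical Term

On $\mathbb R$, consider $f^\pm(x)=Lx^2/2\pm8\epsilon x$. Both have initial gap $32\epsilon^2/L\le\Delta$. No point or list has average gradient norm below $8\epsilon$ for both signs. So the output identifies the sign with error probability at most $\delta$. For the guarantee in expectation, this holds with $\delta=1/8$.

First use no noise. Give the term $\pm8n\epsilon x$ to a user farthest from the output user, and give $Lx^2/2$ to everyone. These two users are at distance at least $D/2$. Hence $R\ge D/2$, and in particular $R\ge1$.

Next give all users the loss $Lx^2/2+\xi x$, with $\xi\sim\mathcal N(\pm8\epsilon,\sigma^2/4)$. This satisfies (A5). The laws of all the samples under the two signs have relative entropy $I=512nKR\epsilon^2/\sigma^2$. The two error probabilities of any test sum to at least $e^{-I}/2$ (Tsybakov, 2009, Lemma 2.6). Hence $I\ge\log(1/(4\delta))$, which gives the last term of (7) with its logarithm.

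### D.2. A Chain of Hidden Directions

Fix smooth scalar functions with the following properties. The first three are non-decreasing.

- $\phi(r)=r$ on $[0,3/2]$, and $\phi=2$ on $[3,\infty)$.
- $\pi=0$ on $[0,1]$, and $\pi'=1$ on $[3/2,\infty)$.
- $q=0$ on $(-\infty,1/2]$, and $q=1$ on $[3/4,\infty)$.
- $\chi(0)=1$, and $\chi=0$ on $[1,\infty)$.

For $y\in\mathbb R^m$, put $\Pi(y)=\phi(\|y\|)\,y/\|y\|$. For any vector $u$, the value, gradient and Hessian of $\langle u,\Pi(\cdot)\rangle$ have norm at most $C\|u\|$, uniformly in $m$.

Let $u_1,\dots,u_N$ be independent and uniform in $\{\pm m^{-1/2}\}^m$. In the rest of this appendix, $x=(x_1,\dots,x_N)$ consists of $N$ blocks in $\mathbb R^m$. Define

$$
\gamma_k=\langle u_k,\Pi(x_k)\rangle,\qquad q_k=q(\gamma_k),\qquad q_0=1,
$$

$$
F(x)=\sum_{k=1}^N\pi(\|x_k\|)-\sum_{k=1}^Nq_{k-1}^2(2+\gamma_k).
$$

We call $-q_{k-1}^2(2+\gamma_k)$ the $k$-th *link*. Each link involves at most two consecutive blocks. Hence $F$ is $C$-smooth, and so is any sum of distinct links. Also, $F(0)-\inf F\le4N$.

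**Lemma D.1.** *If $\gamma_N<3/4$, then $\|\nabla F(x)\|\ge1/4$.*

*Proof.* Take the least $k$ with $\gamma_k<3/4$, so that $q_{k-1}=1$. Since $q'\ge0$ and every $|\gamma_i|\le2$,

$$
\nabla_{x_k}F=\nabla\pi(\|x_k\|)-\beta\nabla\gamma_k\qquad\text{for some }\beta\ge1.
$$

Put $r=\|x_k\|$. If $r\le1$, this vector is $-\beta u_k$. If $r\ge3$, its radial component is $1$.

Now let $1<r<3$, and let $\vartheta$ be the angle between $x_k$ and $u_k$. Since $\phi(r)>1$, we have $\cos\vartheta<3/4$. If $\sin\vartheta\ge1/2$, the tangential component has norm $\beta\phi(r)\sin\vartheta/r\ge1/4$. Otherwise $\cos\vartheta<-1/2$, and the radial component is at least $\pi'(r)+\phi'(r)/2\ge1/2$. ∎

We next add noise. Fix an integer $M\ge1$, put $p=1/(64(M-1)+1)$, and let $pm$ be an integer. A sample $\xi$ is a uniformly chosen set of $pm$ of the $m$ coordinates. Let $\hat u_k$ equal $u_k/p$ on $\xi$ and zero elsewhere. Then $\mathbb E_\xi\hat u_k=u_k$ and $\|\hat u_k-u_k\|^2=64(M-1)$. Define

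$$
S_k=\sum_{i=k}^Nq_i^2,\qquad \psi_k=q_{k-1}^2\chi(S_k),\qquad \omega_k=\langle\hat u_k-u_k,\Pi(x_k)\rangle,
$$

$$
\ell(x;\xi)=F(x)-\sum_{k=1}^N\psi_k\omega_k .
$$

**Lemma D.2.** *We have $\mathbb E_\xi\ell=F$. For all $x$ and $\xi$, the gradient and the Hessian of $\ell-F$ have norm at most $C\sqrt{M-1}$.*

*Proof.* The first claim is immediate. Let primes denote derivatives in a unit direction $(y_1,\dots,y_N)$. Then $|q_k'|\le C\|y_k\|$ and $|q_k''|\le C\|y_k\|^2$.

If $S_k\ge1$, then $\psi_k$ and its derivatives vanish. The other indices form a final segment $I$ of $\{1,\dots,N\}$, and $\sum_{k\in I}q_{k-1}^2\le2$. By the Cauchy–Schwarz inequality,

$$
\sum_{k\in I}\big(|(q_{k-1}^2)'|+|(q_{k-1}^2)''|\big)\le C,\qquad \max_{k\in I}\big(|S_k'|+|S_k''|\big)\le C .
$$

Thus $\sum_k(|\psi_k|+|\psi_k'|+|\psi_k''|)\le C$. Each of $|\omega_k|$, $|\omega_k'|$ and $|\omega_k''|$ is at most $C\sqrt{M-1}$. The product rule completes the proof. ∎

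**Lemma D.3.** *Give every user the loss $\ell$. Suppose that the samples of a run are divided in advance into at most $N-1$ ordered phases. Suppose also that each query depends only on earlier phases and on at most $M-1$ prescribed samples of its own phase. Then $\mathbb P(\|\nabla F(\hat x)\|<1/4)\to0$ as $m\to\infty$.*

*Proof.* Consider a modified run, in which phase $k$ uses the loss obtained by setting $q_i\equiv0$ for all $i\ge k$. In this loss, the links and noise terms beyond $k$ vanish. Those with index $k$ add up to

$$
-q_{k-1}^2\big(2+\langle\hat u_k,\Pi(x_k)\rangle\big).
$$

So a reply depends on the hidden directions only through $u_1,\dots,u_{k-1}$ and the entries of $u_k$ on $\xi$.

Fix a query $x$ in phase $k$ of the modified run. Condition on the algorithm's randomness, on all the samples, on $u_1,\dots,u_{k-1}$, and on the entries of $u_k$ covered by the prescribed samples. This determines $x$.

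The covered entries form a fraction at most $(M-1)p\le1/64$ of the coordinates. Since $\|\Pi\|\le2$, they contribute at most $1/4$ to $\gamma_k$. The other entries contribute a centered variable of variance at most $4/m$. By Chebyshev's inequality, $\mathbb P(\gamma_k\ge1/2)\le64/m$. The same bound holds for $\gamma_i$ with $i>k$. It also holds for $\gamma_N$ at the output, which is independent of $u_N$.

There are finitely many such events, so the probability that any occurs tends to zero. When none occurs, the modified loss agrees with $\ell$ near every query. The two runs then coincide, and Lemma D.1 applies. ∎

### D.3. The First Two Terms

Use the loss $8\epsilon r\,\ell(x/r;\xi)$, with

$$
r=\frac{C\epsilon\sqrt M}{L},\qquad N=\Big\lfloor\frac{cL\Delta}{\epsilon^2\sqrt M}\Big\rfloor,\qquad M\le B_0:=1+\lfloor c\sigma^2/\epsilon^2\rfloor.
$$

For suitable constants, Lemma D.2 shows that every loss is $L$-smooth and that the noise has norm at most $\sigma$. The initial gap is at most $\Delta$. The threshold $1/4$ of Lemma D.3 becomes $2\epsilon$. By (11), if $N\ge2$, every division as in Lemma D.3 must have at least $N$ phases.

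*Local steps.* Take $M=\min\{K,B_0\}$. Cut each round into $\lceil K/M\rceil$ phases of at most $M$ consecutive samples per user. No communication takes place inside a phase, so the division is admissible. If $N\ge2$, then $2RK/M\ge N$, and so

$$
R=\Omega\big(L\Delta\sqrt M/(K\epsilon^2)\big).
$$

If $N<2$, the right side is $O(M/K)=O(1)$, and the bound follows from $R\ge1$. This is the second term of (7).

*Total samples.* Take $M=B_0$. Order all $nKR$ samples in time, breaking ties by user, and cut them into phases of $M$ consecutive samples. If $N\ge2$, then $nKR/M\ge N-1$, and so

$$
R=\Omega\big(L\Delta\sqrt{B_0}/(nK\epsilon^2)\big).
$$

If $N<2$, the right side is $O(1+\sigma^2/(nK\epsilon^2))$, and the bound follows from Appendix D.1. This gives the first term of (7).

### D.4. The Dissimilarity Term

We split the chain between distant users, as in Lu and De Sa (2021). Choose sets $U_1,U_2$ of at least $n/4$ users each, at distance $D_\star$. Give everyone $\sum_k\pi(\|x_k\|)$. For users in $U_1$, add the odd links with weight $n/|U_1|$. For users in $U_2$, add the even links with weight $n/|U_2|$. There is no noise.

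The average cost is $F$, and every local cost is $C$-smooth. Rescale as in Appendix D.3, now with $r=C\epsilon/\tau$ and $N=\lfloor c\tau\Delta/\epsilon^2\rfloor$. Each local cost becomes $(\tau/2)$-smooth, so (A2)–(A5) hold.

Suppose that $N\ge2$ and $R\le(N-1)D_\star$, and number the rounds from zero. In a modified run, delete link $k$ before round $(k-1)D_\star$. The vector $u_k$ enters only links $k$ and $k+1$, whose holders are at least $D_\star$ apart. So every query made by a holder of link $k+1$ before round $kD_\star$ is independent of $u_k$. Likewise, the output is independent of $u_N$.

By Chebyshev's inequality, with probability tending to one as $m\to\infty$, all these queries have $\gamma_k<1/2$ and the output has $\gamma_N<1/2$. Each deleted link then vanishes near the relevant queries, so the modified run is the true run. Lemma D.1 now contradicts (11).

Hence $R>(N-1)D_\star$, which gives the third term of (7). If $N<2$, that term is $O(D)$, and Appendix D.1 applies. This proves Theorem 3.6. ∎

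## E. Proofs for Strongly Convex and PŁ Costs

**Proof of Theorem 3.8.** For $k=0,\dots,S-1$, stage $k$ uses (5) with

$$
\Delta_k=2^{-k}\Delta,\qquad \epsilon_k=\sqrt{\mu\Delta_k/2},\qquad \delta_k=\frac{\delta}{2(S-k)^2}.
$$

Its starting point is first broadcast, which takes at most $D$ rounds.

Suppose that the stage starts with gap at most $\Delta_k$. By (10), with conditional probability at least $1-\delta_k$,

$$
\sum_{t=0}^{T-1}\big(2s\|e_t\|+Ls^2/2\big)=sT\,\Gamma\le\Delta_k/4 .
$$

On this event there are two cases.

- If some $t<T$ has $\|\nabla f(x_t)\|\le\epsilon_k$, then (A6) gives $f(x_t)-f^\star\le\Delta_k/4$. Summing Lemma 3.1 from that time gives $f(x_T)-f^\star\le\Delta_k/2$.
- Otherwise, summing Lemma 3.1 from time zero gives $f(x_T)-f^\star\le\Delta_k-2\Delta_k+\Delta_k/4<0$, which is impossible.

So the stage ends with gap at most $\Delta_k/2$. Since $\sum_k\delta_k\le\delta$, all stages succeed with probability at least $1-\delta$.

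By (6), the number of rounds in stage $k$ is

$$
O\bigg(\frac{\kappa\sigma}{nK\sqrt{\mu\Delta_k}}+\kappa\sqrt{\frac\Lambda K}+\frac{\tau D}\mu+\Big(D+\frac{\sigma^2}{nK\mu\Delta_k}\Big)\log\frac2{\delta_k}\bigg).
$$

Finally, $\Delta_k\ge2^{S-k-1}\varepsilon$ and $\sum_{i\ge1}2^{-i}\log(4i^2/\delta)=O(\log(2/\delta))$. Summing over $k$ gives the stated bound. ∎
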